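\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{mathpazo}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dde}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\phat}{\hat p}
\newcommand{\Amp}{\mathsf{Amp}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{Data-Dependent Probability Estimation via Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much machinery does it take to estimate the probability of an event from
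the very sample that selected it? Feldman, Kale, Majid, and
Talwar~\cite{FKMT26} proved that, for every known selection rule on a domain
of size $d$, a sample of size $n$ allows mean squared error
$O(d^{1/4}\sqrt{\log(1+d/n)/n})$. Their estimator runs penalized mirror
descent along a chain of amplified samples and solves a convex program at
every step.

We give a short proof of the same theorem for all $n$ and $d$. We keep their
chain and replace the penalty, the projection, and the solver by one rule:
reset the weights when they grow too large. The main observation is that the
online learner only has to compete with a set that contains the sampling error
with probability one half. Against this set the potential is bounded, so no
control of its higher moments is needed. The new estimator has a closed-form
update, which also removes a factor of $\log^3(nd)$ from the cost of that
update.
\end{abstract}

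\section{Introduction}

A sample is often asked to do two jobs: to select an event, and to say how
likely that event is. Training a classifier selects its error region, and
listing the observed species selects the set of unseen ones. The frequency of
such an event in the sample may be zero while its probability is close to one.
Data-dependent probability estimation~\cite{FKRTT26} asks for a better
estimate when the selection rule is known but arbitrary.

Feldman, Kale, Majid, and Talwar~\cite{FKMT26} showed that on a domain of size
$d$, roughly $\sqrt d$ observations are enough for constant error. They give
two estimators. The first has a short analysis and mean squared error
$O(d^{1/4}\sqrt{(\log d)/n})$. The second, which proves their main theorem,
replaces $\log d$ by $\log(1+d/n)$. For $n\geq d$ this changes the dependence
on the sample size from $1/\sqrt n$ to $1/n$. The improvement accounts for
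most of the length of their proof, since it calls for a specially designed
penalty, a second-moment analysis of the potential, and a numerical solver for
the update. This raises the following question.

\begin{quote}
\centering
\emph{Can the full bound be obtained from a bounded potential\\
and a closed-form update?}
\end{quote}

\subsection{Our Results}

We show that it can. Let $\Delta_d$ be the set of distributions on
$[d]=\{1,\ldots,d\}$. A known mapping $\dde$ assigns to each sample
$s\in[d]^n$ a query $\dde(s)\colon[d]\to[0,1]$. Given $S\sim D^n$ for an
unknown $D\in\Delta_d$, we wish to estimate $\E_D[\dde(S)]$. The cost model is
that of~\cite{FKMT26}. An evaluation of $\dde$ returns all $d$ values of a
query, and arithmetic operations, exponentials, logarithms, and draws of a
random index take unit time.

\begin{theorem}[Discrete distributions]
\label{thm:main}
For all $n\geq1$, $d\geq2$, and $\dde\colon[d]^n\to[0,1]^{[d]}$, the output
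$\phat(S)$ of Algorithm~\ref{alg:main} satisfies
\[
\sup_{D\in\Delta_d}
\E\left[\bigl(\phat(S)-\E_D[\dde(S)]\bigr)^2\right]
\leq\min\left\{1,\;144\,\frac{d^{1/4}}{\sqrt n}
\sqrt{\log\left(1+\frac dn\right)}\right\},
\]
where the expectation is over $S\sim D^n$ and the coins of the algorithm.
The algorithm evaluates $\dde$ at most $\lceil n/\sqrt d\rceil$ times and
takes $O((1+n/\sqrt d)(n+d))$ time.
\end{theorem}

This implies~\cite[Theorem~1.1]{FKMT26}, which has the same error rate, the
same number of evaluations, and running time
$O((1+n/\sqrt d)(n+d\log^3(nd)))$. The complete proof is in
Sections~\ref{sec:prelim} and~\ref{sec:main}. Beyond elementary inequalities,
it quotes only the variance bound for functions with bounded differences.

\paragraph{What is simplified.}
The following parts of the proof in~\cite{FKMT26} are no longer needed:
\begin{itemize}
\item mixing the target with the uniform distribution, and the inequality for
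penalized KL projections (their Corollary~3.7);
\item the second-moment change of measure and the theorem that absorbs it into
a penalty (their Lemma~5.1 and Theorem~5.2);
\item the penalty itself and the fourth-moment calculation behind it (their
Lemma~5.3 and Fact~A.1);
\item the three nested bisections that compute an update, with their error
analysis (their Appendix~C, consisting of a proposition and three lemmas).
\end{itemize}
Their place is taken by Lemmas~\ref{lem:restart} and~\ref{lem:distance}, each
proved in a few lines. We do not revisit the lower bounds or the smoothed
model of~\cite{FKMT26}, nor their Gaussian results, for which the penalized
framework has a second use.

\subsection{Related Work}

\paragraph{Data-dependent probability estimation.}
The general problem was formulated by Feldman, Kale, Raman, Talwar, and
Tewari~\cite{FKRTT26}, after Gastpar, Nachum, Shafer, and
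Weinberger~\cite{GNSW24a,GNSW24b} had studied it for test error. Constant error
requires $\Omega(\sqrt d)$ observations~\cite{GNSW24b,FKRTT26}. The closest
work is~\cite{FKMT26}, which contains the only earlier proof of the upper
bound that we know. The outer structure of our argument is theirs: the chain
of amplified samples, the reversed order of updates, and the telescoping over
runs of different lengths. Our contribution is the learner that runs on this
chain and its analysis.

\paragraph{Sample amplification.}
Amplification was introduced by Axelrod, Garg, Sharan, and
Valiant~\cite{AGSV20} and developed in~\cite{AGHSV24}. The amplifier used here
and the proof of Lemma~\ref{lem:amp}(a) come from~\cite[Lemma~3.4]{FKMT26}; we
include the proof to be self-contained. Iterating this amplifier gives a
version of Moran's population model~\cite{Mor58}, and Lemma~\ref{lem:amp}(b)
is the familiar martingale property of its frequencies.

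\paragraph{Multiplicative weights and restarts.}
Between restarts our learner is the $\mathrm{EG}^{\pm}$ algorithm of Kivinen
and Warmuth~\cite{KW97}, the version of multiplicative weights with both
signs. Its analysis through a smooth potential is standard, as is the general
idea of restarting a learner at a threshold; see~\cite{CL06}.

\paragraph{Concentration.}
Lemma~\ref{lem:distance} uses a variance form of the blowing-up
principle~\cite{AGK76,Mar86}, by which most points of a product space lie near
any given set of probability one half. Applying bounded differences to the
$\ell_1$ error of an empirical distribution is also standard; see, for
example, \cite{BK12}. At the start of their Section~5, the authors
of~\cite{FKMT26} mention that a hard constraint and McDiarmid's inequality
would give their theorem with additional logarithmic factors. We avoid those
factors by letting the constraint fail with constant probability and paying
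only for the distance by which it fails.

\section{Technical Overview}

Throughout, we write $f_s=\dde(s)$ and set
\begin{equation}
\gamma=\frac{\sqrt d}{n},\qquad
\rho=\log\left(1+\frac dn\right),\qquad
\eta=\sqrt{\gamma\rho},\qquad
T=\lceil1/\gamma\rceil.
\label{eq:parameters}
\end{equation}
The goal is mean squared error $O(\eta)$.

\paragraph{The chain of amplified samples.}
We start from the scheme of~\cite{FKMT26}. Duplicating one entry of $S$ and
shuffling produces a pair $(S',Y)$ whose law is within $\gamma$ of $D^{n+1}$
in total variation. To run a learner for $t+1$ steps on $S$, one runs it for
$t$ steps on $S'$ and then updates it with the query $f_{S'}$ and the
observation $Y$. If $Y$ were fresh, this update would lower a suitable
potential by about $\eta$ times the learner's squared error, at a cost of
$O(\eta^2)$. If the potential has range $B$, then treating $Y$ as fresh costs
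a further $\gamma B$. Averaging over $t<T$ gives error $O(\eta+\gamma B/\eta)$.
So it suffices to find a learner whose potential has range $O(\rho)$.

\paragraph{Learning a correction, with restarts.}
Our learner fixes a center $c$, the empirical distribution of the last sample
generated, and learns a signed correction to it. It competes with the
corrections in
\begin{equation}
\W=\left\{z\in\R^d:\ \|z\|_1\leq2,\ \|z\|_2^2\leq2/n\right\}.
\label{eq:W}
\end{equation}
The learner stores a vector $\theta$ of log-weights, whose size is measured by
a function $\Phi(\theta)\geq0$. Its potential against $z$ is
$4\Phi(\theta)-\langle\theta,z\rangle$. For $z\in\W$ we show that
$|\langle\theta,z\rangle|\leq4\max\{\Phi(\theta),\rho\}$. While
$\Phi(\theta)\leq\rho$, the potential is therefore $O(\rho)$ in absolute
value. Once $\Phi(\theta)>\rho$, the potential is nonnegative, and resetting
$\theta$ to zero can only lower it.

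\paragraph{Probability one half is enough.}
The ideal correction $D-c$ need not lie in $\W$. Even when $c$ is the
empirical distribution of $S$, Markov's inequality only places it there with
probability one half. We therefore compete with the point of $\W$ nearest to
$D-c$ in $\ell_1$, which adds the square of that distance to the error. The
distance vanishes half of the time, and one observation changes it by at most
$2/n$. Its mean square is thus $O(1/n)$, regardless of $d$. Moving the center
along the chain adds $O(\gamma)$, and both terms are within our budget.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and Probability Distances}

Queries and distributions are viewed as vectors in $\R^d$, so that
$\E_D[f]=\langle D,f\rangle$. We write $\widehat D_s$ for the empirical
distribution of $s$ and $e_x$ for the point mass at $x$. Logarithms are to
base $e$. Total variation distance is $\TV(\mu,\nu)=\frac12\|\mu-\nu\|_1$. If
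a function $G$ takes values in an interval of length $B$, then
\begin{equation}
|\E_\mu G-\E_\nu G|\leq B\,\TV(\mu,\nu).
\label{eq:tv}
\end{equation}

\begin{fact}[Bounded differences {\cite[Corollary~3.2]{BLM13}}]
\label{fact:variance}
Let $h$ be a real function of $n$ independent random variables. If changing
any one of them changes $h$ by at most $b$, then $\Var(h)\leq nb^2/4$.
\end{fact}

\subsection{Sample Amplification}

The amplifier $\Amp$ takes $s\in[d]^n$, duplicates an entry at a uniformly
random position, and puts the $n+1$ entries in uniformly random order. We
regard the result as a pair $(s',y)\in[d]^n\times[d]$. Every call uses new
coins and takes $O(n)$ time.

\begin{lemma}[Amplification]
\label{lem:amp}
The amplifier has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $S\sim D^n$, the law of $\Amp(S)$ is within $\gamma$ of $D^{n+1}$ in
total variation.
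\item For fixed $s$ and $(s',y)=\Amp(s)$, the vector
$\widehat D_{s'}-\widehat D_s$ has mean zero and squared Euclidean norm at
most $2/n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The duplicated entry and its copy land on a uniformly random pair of
positions $\{i,j\}$. Given this pair, the output has density
$L_{ij}(Z)=\1\{Z_i=Z_j\}/D(Z_i)$ with respect to $Z\sim D^{n+1}$. Its
unconditional density $L$ is the average of these $\binom{n+1}2$ functions.
Averaging $L_{ij}$ over $Z_i$ alone, or over $Z_j$ alone, gives $1$. Of two
distinct pairs, each has an index outside the other, so the $L_{ij}$ are
uncorrelated. Moreover, $\E L_{ij}^2$ is the support size of $D$, which is at
most $d$. The total variation distance is therefore
\[
\tfrac12\E|L-1|\leq\tfrac12\sqrt{\Var(L)}
\leq\tfrac12\sqrt{d\Big/\tbinom{n+1}2}\leq\gamma.
\]

(b) If $x$ is the duplicated value, then
$\widehat D_{s'}-\widehat D_s=(e_x-e_y)/n$. The law of $x$ is $\widehat D_s$,
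and the law of $y$ is $(n\widehat D_s+\E e_x)/(n+1)=\widehat D_s$.
\end{proof}

\subsection{Multiplicative Weights with Both Signs}

For $\theta\in\R^d$, let
\[
\Phi(\theta)=\log\left(\frac1d\sum_{x\in[d]}\cosh\theta(x)\right),
\qquad\text{so that}\qquad
\nabla\Phi(\theta)(x)=\frac{\sinh\theta(x)}{\sum_{y}\cosh\theta(y)}.
\]
Clearly $\Phi(\theta)\geq\Phi(0)=0$ and $\|\nabla\Phi(\theta)\|_1\leq1$.

\begin{fact}[Smoothness]
\label{fact:smooth}
For all $\theta,g\in\R^d$,
$\Phi(\theta+g)\leq\Phi(\theta)+\langle\nabla\Phi(\theta),g\rangle
+\frac12\|g\|_\infty^2$.
\end{fact}

\begin{proof}
The second derivative of $u\mapsto\Phi(\theta+ug)$ is the variance of
$\sigma g(x)$ when $(x,\sigma)\in[d]\times\{\pm1\}$ is drawn with probability
proportional to $e^{\sigma(\theta(x)+ug(x))}$. This is at most
$\|g\|_\infty^2$, and Taylor's theorem applies.
\end{proof}

\section{An Estimator Using Multiplicative Weights with Restarts}
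\label{sec:main}

A \emph{state} is a pair $\omega=(c,\theta)$ with $c\in\Delta_d$ and
$\Phi(\theta)\leq\rho$. It represents the vector
\[
q(\omega)=c+4\nabla\Phi(\theta),
\]
which need not be a distribution, and it answers a query $f$ by
$\langle q(\omega),f\rangle$. Given $f$ and an observation $y$, we take a
gradient step and restart if the result is no longer a state:
\begin{equation}
\theta'=\theta+\eta\bigl(f(y)-\langle q(\omega),f\rangle\bigr)f,
\qquad
\mathsf U(\omega,f,y)=
\begin{cases}
(c,\theta')&\text{if }\Phi(\theta')\leq\rho,\\
(c,0)&\text{otherwise.}
\end{cases}
\label{eq:update}
\end{equation}

\begin{algorithm}[H]
\caption{Multiplicative weights with restarts}
\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input} $S\in[d]^n$ and the mapping $\dde$, with
$\rho,\eta,T$ as in \eqref{eq:parameters}
\State Draw a uniform $t\in\{0,\ldots,T-1\}$ and set $S_t\gets S$
\For{$i=t,t-1,\ldots,1$}
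  \State $(S_{i-1},Y_i)\gets\Amp(S_i)$
\EndFor
\State $\omega\gets(\widehat D_{S_0},0)$
\For{$i=1,\ldots,t$}
  \State $\omega\gets\mathsf U(\omega,\dde(S_{i-1}),Y_i)$
\EndFor
\State \Return the point of $[0,1]$ nearest to
$\langle q(\omega),\dde(S)\rangle$
\end{algorithmic}
\end{algorithm}

Let $\omega_t(s)$ be the random final state on input $s$ when the number of
updates is $t$. Then $\omega_0(s)=(\widehat D_s,0)$, and $\omega_{t+1}(s)$ is
generated by
\begin{equation}
(s',y)=\Amp(s),\qquad
\omega_{t+1}(s)=\mathsf U\bigl(\omega_t(s'),f_{s'},y\bigr),
\label{eq:chain}
\end{equation}
where the inner run $\omega_t(s')$ sees only $s'$ and its own coins.

For the analysis, fix $D\in\Delta_d$. For each center $c$, fix a point $z_c$
of the compact set $\W$ in \eqref{eq:W} that is nearest to $D-c$ in $\ell_1$.
Define the distance and the potential
\[
\delta(c)=\|D-c-z_c\|_1,\qquad
V(c,\theta)=4\Phi(\theta)-\langle\theta,z_c\rangle.
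\]
The algorithm computes neither of them. The first of our two lemmas controls
the potential.

\begin{lemma}[Restart inequality]
\label{lem:restart}
For all $\theta\in\R^d$ and $z\in\W$, we have
$|\langle\theta,z\rangle|\leq4\max\{\Phi(\theta),\rho\}$.
\end{lemma}

It follows that the potential is bounded on states and that a restart never
increases it:
\begin{align}
-4\rho\leq V(c,\theta)&\leq8\rho
&&\text{if }\Phi(\theta)\leq\rho,
\label{eq:bounded}\\
V(c,\theta)&\geq0=V(c,0)
&&\text{if }\Phi(\theta)>\rho.
\label{eq:free}
\end{align}
The second lemma says that little is lost by using $z_c$ in place of $D-c$.

\begin{lemma}[Distance to the comparator]
\label{lem:distance}
Let $0\leq t<T$ and $S\sim D^n$. The center $c$ of $\omega_t(S)$ satisfies
$\E[\delta(c)^2]\leq8\gamma$.
\end{lemma}

Together they give a recursion between runs of consecutive lengths.

\begin{lemma}[Potential recursion]
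\label{lem:recursion}
With expectations taken over $S\sim D^n$ and the coins of the run, let
\[
K_t=\E\,V(\omega_t(S)),\qquad
\ell_t=\E\bigl[\langle q(\omega_t(S))-D,f_S\rangle^2\bigr].
\]
Then, for $0\leq t<T$,
\[
\frac\eta2\,\ell_t\leq K_t-K_{t+1}+4\eta\gamma+50\eta^2+12\gamma\rho.
\]
\end{lemma}

We derive the theorem and then prove the three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Moving the answer into $[0,1]$ does not increase its error, so the mean
squared error is at most $\min\{1,T^{-1}\sum_{t<T}\ell_t\}$. We have $K_0=0$,
and $K_T\geq-4\rho$ by \eqref{eq:bounded}. Summing
Lemma~\ref{lem:recursion} and using $1/T\leq\gamma$ and $\gamma\rho=\eta^2$
gives
\[
\frac1T\sum_{t<T}\ell_t
\leq\frac2\eta\bigl(4\gamma\rho+4\eta\gamma+50\eta^2+12\gamma\rho\bigr)
=132\eta+8\gamma.
\]
Note that $\rho\geq\log(1+\gamma)$. If $\gamma\leq1$, then $\rho\geq\gamma/2$,
so $\gamma\leq\sqrt2\,\eta$ and the error is at most $144\eta$. If $\gamma>1$,
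then $\eta>\sqrt{\log2}$, and the error is at most $1\leq144\eta$.

The algorithm evaluates $\dde$ exactly $t+1\leq T$ times. An amplification
takes $O(n)$ time, an update takes $O(d)$, and the initialization and the
final answer take $O(n+d)$. The total is $O(T(n+d))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recursion}]
We analyze one update with an independent observation and then pass to an
amplified pair.

\medskip\noindent\textbf{Progress with an independent observation.}
Fix a state $\omega=(c,\theta)$ and a query $f$. Put
\[
a=\langle q(\omega),f\rangle,\qquad
r=a-\langle D,f\rangle,\qquad
b=\langle D-c-z_c,f\rangle.
\]
Then $\langle4\nabla\Phi(\theta)-z_c,f\rangle=r+b$ and $|b|\leq\delta(c)$.
Since $a\in[-4,5]$, the step in \eqref{eq:update} satisfies
$\|\theta'-\theta\|_\infty\leq5\eta$. By \eqref{eq:free} and
Fact~\ref{fact:smooth}, for every $y$,
\[
V(\mathsf U(\omega,f,y))\leq V(c,\theta')
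\leq V(\omega)+\eta\,(f(y)-a)(r+b)+50\eta^2.
\]
For $Y\sim D$ we have $\E[f(Y)-a]=-r$, and $-r(r+b)\leq(b^2-r^2)/2$. Hence
\[
\E_Y V(\mathsf U(\omega,f,Y))
\leq V(\omega)-\frac\eta2r^2+\frac\eta2\delta(c)^2+50\eta^2.
\]
Now let $(S,Y)\sim D^{n+1}$. The observation $Y$ is independent of
$\omega_t(S)$ and $f_S$, so we may apply this bound with $\omega=\omega_t(S)$
and $f=f_S$. Taking expectations and using Lemma~\ref{lem:distance},
\begin{equation}
\E\,V\bigl(\mathsf U(\omega_t(S),f_S,Y)\bigr)
\leq K_t-\frac\eta2\ell_t+4\eta\gamma+50\eta^2.
\label{eq:ideal}
\end{equation}

\noindent\textbf{Amplification.}
Let $G(s,y)=\E\,V(\mathsf U(\omega_t(s),f_s,y))$, averaging only over the
coins of the run. The mean of $G$ under $D^{n+1}$ is the left side of
\eqref{eq:ideal}. By \eqref{eq:chain}, its mean under the law of $\Amp(S)$ is
$K_{t+1}$. Since $\mathsf U$ always returns a state, \eqref{eq:bounded} shows
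that $G$ takes values in $[-4\rho,8\rho]$. By \eqref{eq:tv} and
Lemma~\ref{lem:amp}(a), the two means differ by at most $12\gamma\rho$.
Combined with \eqref{eq:ideal}, this is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
Place mass $|z(x)|/2$ at the point $|\theta(x)|/2$ for each $x$, and the
remaining mass $1-\|z\|_1/2\geq0$ at zero. Jensen's inequality and the bound
$e^u-1\leq2\sinh u$ for $u\geq0$ give
\[
e^{|\langle\theta,z\rangle|/4}
\leq1+\sum_x\frac{|z(x)|}2\bigl(e^{|\theta(x)|/2}-1\bigr)
\leq1+\sum_x|z(x)|\sinh\frac{|\theta(x)|}2.
\]
Since $\sinh^2(u/2)=(\cosh u-1)/2$, we have
$\sum_x\sinh^2(\theta(x)/2)=\frac d2(e^{\Phi(\theta)}-1)$. By
Cauchy--Schwarz, $\|z\|_2^2\leq2/n$, and $d/n=e^\rho-1$, the right side above
is at most
\[
1+\sqrt{(e^\rho-1)(e^{\Phi(\theta)}-1)}
\leq e^{\max\{\Phi(\theta),\rho\}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:distance}]
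The function $\delta$ is the $\ell_1$ distance to the fixed set $D-\W$, so it
is $1$-Lipschitz in $\ell_1$. Let $h=\delta(\widehat D_S)$. Changing one
observation changes $h$ by at most $2/n$, so $\Var(h)\leq1/n$ by
Fact~\ref{fact:variance}. We always have $\|D-\widehat D_S\|_1\leq2$, and
\[
\E\|D-\widehat D_S\|_2^2=\frac1n\sum_xD(x)(1-D(x))\leq\frac1n.
\]
By Markov's inequality, $D-\widehat D_S\in\W$, and hence $h=0$, with
probability at least $1/2$. Cauchy--Schwarz gives
$(\E h)^2\leq\Prb(h>0)\,\E[h^2]\leq\E[h^2]/2$. Therefore
$\E[h^2]\leq2\Var(h)\leq2/n$.

The center $c=\widehat D_{S_0}$ is reached from $\widehat D_S$ by $t<1/\gamma$
amplifications. By Lemma~\ref{lem:amp}(b), the successive increments are
martingale differences of squared norm at most $2/n^2$. They are orthogonal,
so
\[
\E\|c-\widehat D_S\|_1^2\leq d\,\E\|c-\widehat D_S\|_2^2
\leq\frac{2dt}{n^2}=2\gamma^2t\leq2\gamma.
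\]
Finally, $\delta(c)\leq h+\|c-\widehat D_S\|_1$, which gives
$\E[\delta(c)^2]\leq4/n+4\gamma\leq8\gamma$.
\end{proof}

\section{Open Questions}

The restart serves only to keep the potential bounded. Does
Algorithm~\ref{alg:main} have the same guarantee without it?

Our proof does not improve the error rate, so it leaves two questions
from~\cite{FKMT26} as they were. One is whether the error can tend to zero
whenever $d=o(n^2)$. The other is the optimal dependence on $d$ for $n\geq d$,
where they prove a lower bound of $\Omega(\sqrt d/n)$ and announce
$\Omega(d^{2/3}/n)$ for $n=\Omega(d\log d)$.

\end{document}
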